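# A SHORT CONVERGENCE PROOF FOR THE POLAK–MAYNE ROBUST SECANT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence theorem for the Polak–Mayne secant method for inequality constrained optimization. We assume $C^3$ data, a constraint qualification that also covers infeasible points, and strict complementarity, second order sufficiency and linear independence at Kuhn-Tucker pairs. The quadratic subproblems are solved in the Kuhn-Tucker sense. Every bounded infinite sequence of iterates then converges superlinearly to a Kuhn-Tucker pair, with root rate at least the positive root of $t^{n+1}-t^n-1=0$. One estimate, which bounds each secant step by its predecessors, yields both the final crossover to the secant method and the rate.

**Key Words:** Nonlinear programming, secant method, feasible directions, crossover, root rate

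## 1. Introduction

When derivatives are expensive, it is attractive to run Wilson's method [1] with a finite difference Hessian in which only one column is renewed per iteration. Such a method is fast near a solution but unreliable elsewhere. Polak and Mayne [2] stabilized it with a phase I-phase II method of feasible directions [3]. Their algorithm accepts a secant step only if its length is within a threshold, which shrinks by a factor $\gamma$ at each acceptance. Their main result, Theorem 3.1 of [2], states that every bounded infinite sequence constructed in this way converges superlinearly to a Kuhn-Tucker pair.

The proof in [2], the only one known to us, rests on a convergence theorem for each of the two component methods. The local theorem for the secant method is assembled from results of Robinson [4], Polak [5], and Polak and Teodoru [6]. The global theorem for the feasible directions method comes from [3] and [7]. Two further lemmas treat sequences that end in secant steps and sequences that alternate forever. Later local theory, notably that of Bonnans [8], weakens the hypotheses for fast convergence but does not address this crossover.

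In this paper we dispense with both convergence theorems by examining the *end* of a run of secant steps rather than its beginning. The acceptance test itself forces the Hessian errors to zero, whether or not the iterates converge. A late secant step of length $\sigma$ therefore leaves a Kuhn-Tucker residual $o(\sigma)$, and the next subproblem offers a step of length $o(\sigma)$. Since the threshold has shrunk only by the factor $\gamma$, a late run cannot end. The same estimate gives the rate. We construct no region of attraction and use no perturbation theory for nonlinear programs. The only tools are Taylor's formula, compactness and the continuity of matrix inversion.

Three points in the statement of [2] must be made precise. The constraint qualification must cover infeasible points, a "solution" of a subproblem must be allowed to be a Kuhn-Tucker pair, and the root rate is a guarantee that may be exceeded. The remarks after Theorem 3.1 show that in each case the literal alternative makes the theorem false.

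## 2. Building Blocks for a Proof

We are concerned with the problem

$$\min\{f(x)\mid g^j(x)\le 0,\ j\in\underline m\},\qquad \underline m\triangleq\{1,\dots,m\}, \tag{2.1}$$

where $f,g^j:\mathbb R^n\to\mathbb R$ are of class $C^3$. For $z=(x,y)\in\mathbb R^n\times\mathbb R^m$, let $\|z\|\triangleq\|x\|+\|y\|$, with Euclidean norms on the right. Define

$$\ell(z)\triangleq f(x)+\langle y,g(x)\rangle,\qquad G(x)\triangleq\frac{\partial g(x)}{\partial x},\qquad W(z)\triangleq\frac{\partial^2\ell(z)}{\partial x^2},$$

$$\psi(x)\triangleq\max_{j\in\underline m}g^j(x),\qquad \psi(x)_+\triangleq\max\{0,\psi(x)\},\qquad I(x)\triangleq\{j\in\underline m\mid g^j(x)=\psi(x)_+\}.$$

At a feasible point, $I(x)$ is the set of active constraints. We use the familiar description (see, e.g., [9]) of the Kuhn-Tucker pairs of (2.1) as the zeros of the continuous map

$$F(z)\triangleq\big(\nabla_x\ell(z),\ \min\{y,-g(x)\}\big), \tag{2.2}$$

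where the minimum is componentwise. The following hypotheses are in force throughout.

**Assumption 1:** There is no $x\in\mathbb R^n$ at which $0$ lies in the convex hull of $\{\nabla g^j(x)\mid j\in I(x)\}$. □

**Assumption 2:** At each Kuhn-Tucker pair $\hat z=(\hat x,\hat y)$:

(i) $\hat y^j>0$ for $j\in I(\hat x)$;

(ii) $\langle v,W(\hat z)v\rangle>0$ for every $v\ne0$ orthogonal to all $\nabla g^j(\hat x)$, $j\in I(\hat x)$;

(iii) these gradients are linearly independent. □

We begin with the feasible directions step. Fix $\alpha,\beta\in(0,1)$ and $\delta\ge1$. Write $g^0\triangleq f$ (the vector $g$ still has components $g^1,\dots,g^m$), and put

$$c^0(x)\triangleq-\delta\psi(x)_+,\qquad c^j(x)\triangleq g^j(x)-\psi(x)_+\quad(j\in\underline m).$$

All the $c^j$ are nonpositive. For $\mu=(\mu^0,\dots,\mu^m)$ in the unit simplex $U$, let

$$h(x,\mu)\triangleq-\sum_{j=0}^m\mu^j\nabla g^j(x),\qquad q(x,\mu)\triangleq\sum_{j=0}^m\mu^jc^j(x)-\tfrac12\|h(x,\mu)\|^2, \tag{2.3}$$

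and let $\theta(x)\triangleq\max_{\mu\in U}q(x,\mu)\le0$. The multiplier estimate $Y(\mu)$ is $(\mu^1,\dots,\mu^m)/\mu^0$ if $\mu^0>0$, and $(\mu^1,\dots,\mu^m)$ otherwise.

A *feasible directions step* leads from $x$ to $x+th$. Here $h=h(x,\mu)$ for a maximizer $\mu$ of $q(x,\cdot)$, and $t$ is the largest of $1,\beta,\beta^2,\dots$ such that

$$f(x+th)-f(x)\le\alpha t\theta(x)\ \text{ and }\ \psi(x+th)\le0,\qquad\text{if }\psi(x)\le0; \tag{2.4a}$$

$$\psi(x+th)-\psi(x)\le\alpha t\theta(x),\qquad\text{if }\psi(x)>0. \tag{2.4b}$$

We need two facts about this step, both of a standard kind (cf. [3], [10]).

**Lemma 2.1:** If $\mu\in U$ and $q(x,\mu)=0$, then $\mu^0>0$ and $(x,Y(\mu))$ is a Kuhn-Tucker pair.

**Proof:** Every term of $q$ is nonpositive, so $h(x,\mu)=0$ and $\mu^jc^j(x)=0$ for all $j$. In particular, $\mu^j=0$ for $j\in\underline m\setminus I(x)$, so Assumption 1 excludes $\mu^0=0$. Hence $c^0(x)=0$, i.e., $x$ is feasible. Dividing the relations $h(x,\mu)=0$ and $\mu^jg^j(x)=0$, $j\in\underline m$, by $\mu^0$ completes the proof. □

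**Lemma 2.2:** For $x$ in a bounded set, the step size in (2.4) is bounded below by some $\bar t>0$.

**Proof:** The directions $h$ are bounded. Let $L\ge1$ be a Lipschitz constant for $\nabla g^0,\dots,\nabla g^m$ on a ball containing all the points $x$ and $x+h$. We have $\partial q/\partial\mu^j=c^j(x)+\langle\nabla g^j(x),h\rangle$. At a maximizer, the derivative of $q$ toward each vertex of $U$ is nonpositive. Thus, for $j=0,\dots,m$,

$$c^j(x)+\langle\nabla g^j(x),h\rangle\le\sum_{k=0}^m\mu^k\big[c^k(x)+\langle\nabla g^k(x),h\rangle\big]=\theta(x)-\tfrac12\|h\|^2 .$$

For $0<t\le1/L$, Taylor's formula and $c^j(x)\le tc^j(x)$ now give

$$c^j(x)+g^j(x+th)-g^j(x)\le t\big[c^j(x)+\langle\nabla g^j(x),h\rangle+\tfrac12\|h\|^2\big]\le t\theta(x)\le\alpha t\theta(x).$$

For $j\ge1$ the left side is $g^j(x+th)-\psi(x)_+$. For $j=0$ and feasible $x$ it is $f(x+th)-f(x)$. So (2.4) holds, and we may take $\bar t=\beta/L$. □

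We turn to the secant step. Given $z=(x,y)$ and an $n\times n$ matrix $H$, Wilson's subproblem is

$$\mathrm{QP}(x,H):\qquad\min\{\langle\nabla f(x),v\rangle+\tfrac12\langle v,Hv\rangle\mid g(x)+G(x)v\le0\}.$$

Let $\bar H\triangleq\frac12(H+H^T)$. Then $(v,y+w)$ is a Kuhn-Tucker pair of $\mathrm{QP}(x,H)$ exactly when $u=(v,w)$ is a zero of

$$\Phi(u;z,H)\triangleq\big(\nabla_x\ell(z)+\bar Hv+G(x)^Tw,\ \min\{y+w,\,-g(x)-G(x)v\}\big). \tag{2.5}$$

Note that $\Phi(0;z,H)=F(z)$. Near a Kuhn-Tucker pair, $\Phi=0$ is just a linear system. The argument for its nonsingularity is the classical one of Fiacco and McCormick [11].

**Lemma 2.3:** Let $\hat z$ be a Kuhn-Tucker pair of (2.1). There exist $\rho,M>0$ such that, for all $(z,H)$ near $(\hat z,W(\hat z))$, the map $\Phi(\cdot\,;z,H)$ has exactly one zero $u$ with $\|u\|\le\rho$. This zero satisfies $\|u\|\le M\|F(z)\|$.

**Proof:** By Assumption 2(i), there is a $\rho>0$ such that, for $\|z-\hat z\|\le\rho$ and $\|u\|\le\rho$, the $j$th minimum in (2.5) is attained by its second entry if $j\in I(\hat x)$ and by its first entry otherwise. On this set $\Phi(u;z,H)=F(z)+J(z,H)u$, where, up to the order of the rows,

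$$J(z,H)u=\Big(\bar Hv+G(x)^Tw,\ \ \big(-\langle\nabla g^j(x),v\rangle\big)_{j\in I(\hat x)},\ \ (w^j)_{j\notin I(\hat x)}\Big).$$

Suppose $J(\hat z,W(\hat z))u=0$. The last two blocks give $\langle w,G(\hat x)v\rangle=0$, so the first gives $\langle v,W(\hat z)v\rangle=0$. Then $v=0$ by Assumption 2(ii), and $w=0$ by Assumption 2(iii).

Hence, for $(z,H)$ near $(\hat z,W(\hat z))$, the matrix $J(z,H)$ has an inverse of norm at most some $M$, and $M\|F(z)\|\le\rho$. The required zero is $u=-J(z,H)^{-1}F(z)$. □

## 3. The Robust Algorithm and Its Convergence

With $e_k$ the $k$th unit vector and $\Delta>0$, let

$$D_k(z,\Delta)\triangleq\frac{\nabla_x\ell(x+\Delta e_k,y)-\nabla_x\ell(x,y)}{\Delta}=\int_0^1W(x+t\Delta e_k,y)\,e_k\,dt. \tag{3.1}$$

The following is Algorithm 3.1 of [2], with its steps regrouped. We correct two misprints there, in (3.5a) and in step 0, to agree with formulas (2.17) and (2.24) of that paper.

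**Algorithm 3.1** (Polak and Mayne)

**Parameters:** $\alpha,\beta,\gamma\in(0,1)$; $\delta\ge1$; $\bar\varepsilon,\varepsilon_0>0$.

**Data:** $x_0\in\mathbb R^n$ and a symmetric $n\times n$ matrix $H_0$.

**Step 0:** Set $i=r=0$, $\varepsilon=\varepsilon_0$, $\bar\theta=\theta(x_0)$ and $y_0=Y(\mu_0)$, where $\mu_0$ maximizes $q(x_0,\cdot)$.

**Step 1:** If $\mathrm{QP}(x_i,H_i)$ has a Kuhn-Tucker pair $(v,\eta)$ with $v=0$, stop. If it has one with

$$\|v\|+\|\eta-y_i\|\le\gamma^r, \tag{3.2}$$

take any such pair and go to step 2. Otherwise go to step 3.

**Step 2 (secant step):** Set $z_{i+1}=(x_i+v,\eta)$. Obtain $H_{i+1}$ from $H_i$ by replacing column $k$, where $k\equiv i \pmod n$, with $D_k(z_{i+1},\min\{\bar\varepsilon,\|z_{i+1}-z_i\|\})$. Increase $i$ and $r$ by one and go to step 1.

**Step 3:** Obtain $x_{i+1}$ from $x_i$ by a feasible directions step. Set $y_{i+1}=Y(\mu_{i+1})$, where $\mu_{i+1}$ maximizes $q(x_{i+1},\cdot)$. Increase $i$ by one.

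**Step 4:** If $\theta(x_i)<\gamma\bar\theta$, go to step 3. Otherwise set $\bar\theta=\theta(x_i)$ and $H_i=[D_1(z_i,\varepsilon),\dots,D_n(z_i,\varepsilon)]$, replace $\varepsilon$ by $\gamma\varepsilon$, and go to step 1. □

The proofs below are unchanged if step 1 examines only a Kuhn-Tucker pair nearest to $(0,y_i)$, as in Robinson's rule [4].

Suppose that the algorithm constructs an infinite bounded sequence $\{z_i\}$. Let $T$ be the set of indices $i$ at which step 1 is executed, and let $S\subset T$ consist of those for which $z_{i+1}$ is constructed in step 2. Thus $i\in S$ implies $i+1\in T$. Define

$$\sigma_i\triangleq\begin{cases}\|z_{i+1}-z_i\|&\text{if }i\in S,\\ \text{the increment }\varepsilon\text{ used for }H_{i+1}&\text{if }H_{i+1}\text{ is computed in step 4},\\ 0&\text{otherwise.}\end{cases}$$

Successive terms of the first kind are at most $1,\gamma,\gamma^2,\dots$, and those of the second kind are $\varepsilon_0,\gamma\varepsilon_0,\gamma^2\varepsilon_0,\dots$. Hence, however the two methods alternate,

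$$\sum_i\sigma_i<\infty. \tag{3.3}$$

**Lemma 3.1:** For $i\ge n$, with constants independent of $i$,

$$\|H_i-W(z_i)\|=O(\sigma_{i-1}+\dots+\sigma_{i-n})\qquad(i\in T), \tag{3.4}$$

$$\|F(z_{i+1})\|=O\big(\sigma_i(\sigma_i+\dots+\sigma_{i-n})\big)\qquad(i\in S). \tag{3.5}$$

**Proof:** Let $i\in T$. If $i-n,\dots,i-1$ all belong to $S$, these iterations renewed all $n$ columns. If not, the last of them outside $S$ was followed by a return to step 1, so step 4 renewed all $n$ columns. In either case, column $k$ of $H_i$ equals $D_k(z_p,\Delta)$ for some $p$ and $\Delta$ with

$$i-n<p\le i,\qquad\Delta\le\sigma_{p-1},\qquad\{p,\dots,i-1\}\subset S.$$

Since $W$ is Lipschitz on bounded sets, (3.1) shows that this column differs from $W(z_i)e_k$ by $O(\Delta+\|z_i-z_p\|)=O(\sigma_{p-1}+\dots+\sigma_{i-1})$. This proves (3.4).

Now let $i\in S$ and $u=(v,w)=z_{i+1}-z_i$. Then $F(z_{i+1})=F(z_i+u)-\Phi(u;z_i,H_i)$. By Taylor's formula, the first block of this difference is $(W(z_i)-\bar H_i)v+O(\sigma_i^2)$. The second has norm at most $\|g(x_i+v)-g(x_i)-G(x_i)v\|=O(\sigma_i^2)$. Since $W(z_i)$ is symmetric, $\|W(z_i)-\bar H_i\|\le\|W(z_i)-H_i\|$, and (3.5) follows from (3.4). □

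**Theorem 3.1:** Let Assumptions 1 and 2 hold, and let $\{z_i\}$ be an infinite bounded sequence constructed by Algorithm 3.1. Then all but finitely many iterations are secant steps, and $\{z_i\}$ converges to a Kuhn-Tucker pair $\hat z$ of (2.1). Moreover,

$$\|z_{i+1}-\hat z\|=o(\|z_i-\hat z\|)\qquad\text{and}\qquad\limsup_{i\to\infty}\|z_i-\hat z\|^{1/\tau_n^i}<1, \tag{3.6}$$

where $\tau_n$ is the positive root of $t^{n+1}-t^n-1=0$.

**Proof:** If $z_i$ tends to a Kuhn-Tucker pair $\hat z$ along a subsequence of $T$, then $H_i\to W(\hat z)$ along it, by (3.3) and (3.4). So Lemma 2.3 applies at all large indices of any such subsequence.

*(a) $S$ is infinite.* Suppose not. Then from some index on, $r$ is constant and all iterates come from step 3. By (2.4) and Lemma 2.2, either these iterates are all infeasible and each step lowers $\psi$ by at least $\alpha\bar t|\theta(x_i)|$, or they are eventually feasible and each later step lowers $f$ by at least that amount. Since $\{x_i\}$ is bounded, $\theta(x_i)\to0$.

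The value $\bar\theta$ is never set to zero, for then $F(z_i)=0$ by Lemma 2.1, and step 1 would stop. Hence the loop formed by steps 3 and 4 is always left, and $T$ is infinite. Choose a subsequence of $T$ along which $(x_i,\mu_i)\to(\hat x,\hat\mu)$. Then $q(\hat x,\hat\mu)=0$. By Lemma 2.1, $\hat\mu^0>0$, and $z_i=(x_i,Y(\mu_i))$ tends to a Kuhn-Tucker pair along this subsequence. Lemma 2.3 supplies zeros of $\Phi(\cdot\,;z_i,H_i)$ of norm at most $M\|F(z_i)\|\to0$. These eventually pass the test (3.2), whose right side is constant, a contradiction.

*(b) Every late secant step is followed by another.* Let $K\subset S$ be any infinite set along which $z_{i+1}$ converges. By (3.3) and (3.5), $\|F(z_{i+1})\|=o(\sigma_i)$, so the limit is a Kuhn-Tucker pair. For large $i\in K$, Lemma 2.3 gives a zero $u$ of $\Phi(\cdot\,;z_{i+1},H_{i+1})$ with

$$\|u\|\le M\|F(z_{i+1})\|\le\gamma\sigma_i.$$

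The step of length $\sigma_i$ passed (3.2), and the threshold has since been multiplied by $\gamma$, so $u$ passes too. By (a), the threshold is eventually below $\rho$, and then no other zero passes. Therefore, for all large $i\in K$,

$$i+1\in S\qquad\text{and}\qquad\sigma_{i+1}\le M\|F(z_{i+1})\|\le\gamma\sigma_i. \tag{3.7}$$

If $\{i\in S\mid i+1\notin S\}$ were infinite, it would by boundedness contain such a set $K$, contradicting (3.7). In view of (a), $S$ therefore contains all large integers. By (3.3), $\{z_i\}$ converges to some $\hat z$. We may now take $K=S$, which shows that $\hat z$ is a Kuhn-Tucker pair and that (3.7) holds for all large $i$.

*(c) The rate.* By (3.7), $\sigma_i$ is eventually decreasing. So (3.5) and (3.7) give a $C>0$ such that, for all large $i$,

$$\sigma_{i+1}\le C\sigma_i\sigma_{i-n},\qquad\|z_i-\hat z\|\le\sum_{p\ge i}\sigma_p\le\frac{\sigma_i}{1-\gamma}. \tag{3.8}$$

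Thus $\|z_{i+1}-\hat z\|=o(\sigma_i)$. Since $\sigma_i\le\|z_i-\hat z\|+\|z_{i+1}-\hat z\|$, the first part of (3.6) follows.

We solve the recursion in the usual way (cf. [12, §9.2]). Take $i_0$ so large that (3.8) and $C\sigma_i<1$ hold for all $i\ge i_0$. Choose $\lambda\in(0,1)$ so that $C\sigma_i\le\lambda^{\tau_n^i}$ for $i_0\le i\le i_0+n$. This bound extends to all $i\ge i_0$ by induction, because

$$C\sigma_{i+1}\le(C\sigma_i)(C\sigma_{i-n})\le\lambda^{\tau_n^i+\tau_n^{i-n}}=\lambda^{\tau_n^{i+1}}.$$

By (3.8), the upper limit in (3.6) is at most $\lambda$. □

The following remarks justify the three points raised in the Introduction. They are not part of the proof. In each example, $n=m=1$.

**Remark 3.1:** In [2], $I(x)$ is defined by $g^j(x)=0$, which agrees with our definition at feasible points. At infeasible points, our Assumption 1 is equivalent to $\theta(x)<0$, a property that [2] asserts in its Theorem 2.2(b) and uses. The printed definition does not suffice. For $f=0$ and $g(x)=1+x^2$ it makes both assumptions vacuous. From $x_0=0$ the algorithm then constructs the constant sequence $z_i=(0,1)$, although no Kuhn-Tucker pair exists. □

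**Remark 3.2:** A "solution" of the subproblem in [2] cannot mean a global minimizer. Take $f(x)=-e^{-x}$, $g(x)=-x$, $x_0=1$ and $H_0=-1$. Both assumptions hold, and $(0,1)$ is the only Kuhn-Tucker pair. Every $H_i$ is negative, so every subproblem is unbounded below, and only feasible directions steps would be taken.

At a maximizer of $q(x,\cdot)$ with $x>0$, either $\mu^0=0$ and $h=1$, or $\partial q/\partial\mu^0\ge\partial q/\partial\mu^1$. In both cases $e^{-x}h\ge-x-h$. Together with (2.4a), this gives $x_i/(1+e)\le x_{i+1}\le x_i$, so convergence would be at best linear. □

**Remark 3.3:** The description of the root rate in [2, Theorem 2.1(a)] also has the upper limit in (3.6) positive. This can fail, because convergence can be faster. Take $f(x)=x^2/2+x^4/4$, $g\equiv-1$, $x_0=1/4$, $H_0=2$ and $\gamma=1/2$. Both assumptions hold, all $y_i$ vanish, and $x_1=15/128$. After a secant step, $H_i=1+3x_i^2+3x_i\Delta+\Delta^2$ with $0<\Delta\le x_{i-1}-x_i$. The next secant iterate therefore satisfies

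$$0<x_{i+1}=x_i(2x_i^2+3x_i\Delta+\Delta^2)/H_i\le2x_ix_{i-1}^2.$$

By induction, $\sqrt2\,x_i\le2^{-2^i}$ and every step passes (3.2). Since $\tau_1<2$, the upper limit in (3.6) is zero. □

## Conclusion

The proof assigns a small role to each part of the algorithm. The feasible directions method is needed only to ensure that secant steps keep occurring. The geometric reduction of the threshold and of the difference increments makes the Hessian errors vanish before anything is known about convergence. The residual estimate (3.5), combined with one nonsingular linear system, then identifies the limit, rules out late returns to the feasible directions method, and gives the rate.
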